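# Fast Sparse Bayesian Learning Can Need Exponentially Many Iterations When Started From the Empty Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the worst-case number of iterations of fast marginal likelihood maximization and fast variational sparse Bayesian learning (SBL), with fixed noise precision and exact arithmetic. For every pruning threshold of at least 0 dB, we construct problems with $L$ basis functions on which the algorithm, started from the empty model, runs for $2^{\Omega(L)}$ iterations. This holds for sweeps in any order and for greedy selection. Each of these iterations improves the objective by a fixed constant, so a small stopping tolerance does not help. Deciding whether the algorithm retains a given basis function is PSPACE-hard. The examples have polynomial bit length and tolerate bounded noise; their signal-to-noise ratio is exponentially large, as it must be. From a sufficiently diffuse full model, in contrast, the same algorithm stops on every problem after a number of iterations polynomial in the bit length and the inverse tolerance. For thresholds above 0 dB, finding a fixed point to exponentially small tolerance is PLS-hard.**

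***Index Terms*—Automatic relevance determination, computational complexity, coordinate descent, sparse Bayesian learning.**

## I. Introduction

Sparse Bayesian learning (SBL) [1], [2] fits the linear model

$$\boldsymbol t=\boldsymbol\Phi\boldsymbol w+\boldsymbol\xi,\tag{1}$$

where $\boldsymbol\Phi\in\mathbb R^{N\times L}$ has nonzero columns and $\boldsymbol\xi$ is white Gaussian noise of precision $\tau$. Each weight $w_l$ has a zero-mean Gaussian prior whose variance $\gamma_l=1/\alpha_l$ is learned from the data. Setting $\gamma_l=0$ removes the $l$th basis function.

The original iterations for $\boldsymbol\gamma$ are slow. Fast marginal likelihood maximization (FMLM) [3] replaces them by closed-form updates of one variance at a time, and builds the model by adding and deleting basis functions. Shutin, Buchgraber, Kulkarni, and Poor [4] obtained the same updates as limits of variational updates. They interpreted the pruning condition as a 0 dB test on a component's signal-to-noise ratio (SNR), and proposed raising this threshold. Their scheme can start from a full or an empty model, and it converged in few sweeps in their experiments. This leaves open whether the fast algorithms are always fast, and how the answer depends on the threshold, the update order, and the start.

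Related analyses concern the single update [5], [7], false detections [6], the link to stepwise regression and support recovery [8], large random systems [9], and alternative optimizers [10]. Hardness results for sparse regression [11] concern near-optimal models, and do not address how long a local method runs. We know of no earlier superpolynomial lower bound for the algorithms of [3], [4] at a fixed tolerance.

Our main result (Theorem 3) is that these algorithms, started from the empty model, can be made to evaluate any quantified Boolean formula. An exponential lower bound and PSPACE-hardness follow for every threshold, for every order within sweeps, and for greedy selection. A short argument gives a polynomial bound from a diffuse full model (Theorem 1). The two starts are therefore exponentially different. For thresholds above 0 dB, Theorem 2 limits the accuracy that any algorithm can reach. Throughout, $\tau$ is fixed, as in the experiments of [4], and pruned basis functions are tested again, as in [3].

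Our approach follows the exponential examples for the simplex method [12], the Lasso path [13], and Wolfe's method [14], and the PSPACE-hardness results for the simplex and $k$-means methods [15], [16]. The new element is a pair of nearly opposite columns that acts as a relay. Its pruning test has a constant margin, and relays can control one another with negligible feedback. The lower bound thus does not rely on tiny improvements.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\boldsymbol\gamma\|_0$ for the number of nonzero entries, and $\boldsymbol\Phi^+$ for the pseudoinverse. Logarithms are natural, and $\psi(x)=x-1-\log x$.

## II. Fast SBL as Coordinate Descent

### A. The Updates and Their Objective

The *test model* for index $l$ is obtained by replacing $\gamma_l$ with $\infty$. Let $\omega_l$ and $\varsigma_l$ be the posterior mean and variance of $w_l$ in this model. For a threshold $\kappa\ge1$, the update of [4] is

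$$\gamma_l\leftarrow\begin{cases}\omega_l^2-\varsigma_l,&\omega_l^2>\kappa\varsigma_l,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

The case $\kappa=1$ is FMLM. Put $\boldsymbol C=\tau^{-1}\boldsymbol I+\boldsymbol\Phi\,\mathrm{diag}(\boldsymbol\gamma)\boldsymbol\Phi^T$ and

$$F(\boldsymbol\gamma)=\log\det(\tau\boldsymbol C)+\boldsymbol t^T\boldsymbol C^{-1}\boldsymbol t+\psi(\kappa)\|\boldsymbol\gamma\|_0\ \ge0 .$$

Up to a constant, this is minus twice the log-evidence plus a penalty of the kind induced by a Bernoulli prior [18]. The *gain* of an update is the resulting decrease of $F$.

*Lemma 1:* Update (2) minimizes $F$ over $\gamma_l$. Let $r_l=\omega_l^2/(\kappa(\varsigma_l+\gamma_l))$. If $r_l>1$, the gain is at least $\psi(r_l)$. After the update, $r_l\le1$.

*Proof:* By the determinant and inversion lemmas, as in [4], [5], $F$ depends on $\gamma_l$ only through

$$\log(\varsigma_l+\gamma_l)+\frac{\omega_l^2}{\varsigma_l+\gamma_l}+\psi(\kappa)\mathbf 1\{\gamma_l>0\}.\tag{3}$$

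If $\omega_l^2\le\varsigma_l$, zero is optimal. Otherwise the first two terms are smallest at $\omega_l^2-\varsigma_l$, where they are $\psi(\omega_l^2/\varsigma_l)$ below their value at zero. Since $\psi$ increases on $[1,\infty)$, this gives (2). For $r_l>1$ the gain is at least $\psi(\kappa r_l)-\psi(\kappa)\ge\psi(r_l)$. The last claim follows from (2). ■

**Algorithm 1.** Given a start $\boldsymbol\gamma$ and a tolerance $\epsilon>0$, use one of two rules.

- *Sweep rule.* An iteration applies (2) once to every index. The order is arbitrary and may be chosen adaptively in each sweep. Stop after a sweep whose total gain is at most $\epsilon$.
- *Greedy rule.* An iteration applies an update of largest gain. Stop when every gain is at most $\epsilon$. We call such a state an *$\epsilon$-fixed point*.

### B. Starting From the Full Model

*Theorem 1:* Started from $\gamma_1=\dots=\gamma_L=\gamma_0>0$, Algorithm 1 stops within $1+\Delta/\epsilon$ iterations under either rule, where

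$$\Delta=\frac{\|\boldsymbol\Phi^+\boldsymbol t\|^2}{\gamma_0}+L\log\left(1+\tau\gamma_0\|\boldsymbol\Phi\|^2\right)+L\psi(\kappa).$$

For fixed $\kappa$, rational data, and $\gamma_0=1+\|\boldsymbol\Phi^+\boldsymbol t\|^2$, the quantity $\Delta$ is polynomial in the bit length of the data.

*Proof:* We have

$$\boldsymbol t^T\boldsymbol C^{-1}\boldsymbol t=\min_{\boldsymbol w}\ \tau\|\boldsymbol t-\boldsymbol\Phi\boldsymbol w\|^2+\sum_lw_l^2/\gamma_l .$$

Hence $F\ge\tau\|\boldsymbol t-\boldsymbol\Phi\boldsymbol\Phi^+\boldsymbol t\|^2$ everywhere. Taking $\boldsymbol w=\boldsymbol\Phi^+\boldsymbol t$ shows that the initial value exceeds this bound by at most $\Delta$. Every iteration except the last gains more than $\epsilon$. Finally, $\boldsymbol\Phi^+\boldsymbol t$ has polynomial bit length. ■

The initialization in [4] is $\gamma_0=\tau$ followed by one expectation-maximization step. That step cannot increase $F$, so the same bound holds with $\gamma_0=\tau$.

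For a raised threshold, the dependence on $1/\epsilon$ cannot be made polylogarithmic by any algorithm, unless every problem in the local search class PLS is solvable in polynomial time.

*Theorem 2:* For every fixed rational $\kappa>1$, finding an $\epsilon$-fixed point, with $\epsilon$ given in binary, is PLS-hard.

*Proof:* Let $\boldsymbol W$ be a symmetric nonnegative integer matrix with zero diagonal. For $\boldsymbol x\in\{0,1\}^L$ put $f_l=\sum_jW_{lj}(1-2x_j)$. A locally maximal cut is an $\boldsymbol x$ with $f_l\ge0$ whenever $x_l=1$ and $f_l\le0$ whenever $x_l=0$. Finding one is PLS-complete [17].

Set $a=1-1/\kappa$, $\tau=\kappa$, $\epsilon=\delta^2$, and

$$\boldsymbol\Phi=\boldsymbol I+\delta\boldsymbol W,\qquad\boldsymbol t=\boldsymbol\Phi^{-1}(\boldsymbol 1+a\delta\boldsymbol W\boldsymbol 1).$$

The implied constants below are polynomial in $L$ and $\max W_{lj}$. A Neumann expansion gives, uniformly in $\boldsymbol\gamma$,

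$$\kappa\varsigma_l=1+O(\delta^2),\qquad\omega_l=1+\delta\sum_jW_{lj}\Big(a-\frac{2\kappa\gamma_j}{1+\kappa\gamma_j}\Big)+O(\delta^2).$$

Let $\boldsymbol x$ indicate the support of an $\epsilon$-fixed point. If $x_j=1$, then (3) gives $\psi(\omega_j^2/(\varsigma_j+\gamma_j))\le\delta^2$, so $\gamma_j=a+O(\delta)$. Thus $\omega_l=1+a\delta f_l+O(\delta^2)$. The value of (3) at zero, minus its minimum over positive arguments, is

$$\psi(\omega_l^2/\varsigma_l)-\psi(\kappa)=2(\kappa-1)a\delta f_l+O(\delta^2).$$

Since $f_l$ is an integer, a wrong sign of $f_l$ would allow a gain above $\delta^2$ once $\delta$ is small. Polynomially many bits suffice for such a $\delta$. ■

## III. Starting From the Empty Model

Since $F(\boldsymbol 0)=\tau\|\boldsymbol t\|^2$, the empty start needs at most $1+\tau\|\boldsymbol t\|^2/\epsilon$ iterations. We show that no bound polynomial in the bit length holds.

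### A. A Network of Relays

Fix a formula $Q_nz_n\cdots Q_1z_1\,f(\boldsymbol z)$ with $Q_i\in\{\exists,\forall\}$. Let $f$ be given by a branching program. This is an acyclic graph with two sinks, labeled 0 and 1, in which every other node, including the source, tests one variable and has two outgoing edges. A formula in conjunctive normal form has such a program of linear size.

We define $m$ *relays* on levels $0,\dots,n$. Relay $u$ has an output $o_u$, a *supply* $p_u$, and a *count* $c_u$. Supplies and counts are affine functions of the outputs.

Each level $i\ge1$ has four relays $a_i,b_i,y_i^0,y_i^1$. The output of $b_i$ represents $z_i$. All relays on level $i\ge0$ have supply $p^{(i)}$, where

$$p^{(n)}=1,\qquad p^{(i-1)}=p^{(i)}-o_{a_i}+o_{b_i}.\tag{4}$$

Level 0 has one relay for each edge of the program. Let $I_\nu$ be the sum of the outputs of the edges entering node $\nu$, with $I_\nu=1$ at the source. If $\nu$ tests $z_j$, its outgoing edges for $z_j=1$ and $z_j=0$ have counts $I_\nu+o_{b_j}$ and $I_\nu+1-o_{b_j}$, respectively.

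Let $Y_0^s$ be $I_\nu$ at sink $s$. For $i\ge1$ let $Y_i^s$ be the output of $y_i^s$. On level $i$, take $s=1$ if $Q_i=\exists$ and $s=0$ otherwise, put $\bar s=1-s$, and define

$$c_{y_i^s}=1+Y_{i-1}^s,\quad c_{a_i}=1+Y_{i-1}^{\bar s},\quad c_{b_i}=1+o_{a_i},\quad c_{y_i^{\bar s}}=o_{b_i}+Y_{i-1}^{\bar s}.\tag{5}$$

In a state $\boldsymbol o\in\{0,1\}^m$, relay $u$ is *ready* if $o_u=0$, $p_u=1$, and $c_u=2$. *Firing* it sets $o_u=1$. Firing $a_i$ also resets all outputs below level $i$ to zero.

*Lemma 2:* Starting from $\boldsymbol 0$, exactly one relay is ready at each step until the relay $y_n^0$ or $y_n^1$ indicating the value of the formula fires. Then none is ready. Throughout, $p_u\in\{0,1\}$, $c_u\in\{0,1,2\}$, and $o_u=1$ implies $p_u=1$.

*Proof:* We show by induction that levels $0,\dots,i$, when initially off and supplied, behave in this way and report the value of $Q_iz_i\cdots Q_1z_1f$ in $Y_i^0$ or $Y_i^1$. Here $z_j=o_{b_j}$ is held fixed for $j>i$.

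Level 0 follows the path of the program one edge at a time. For $i\ge1$, no relay on level $i$ is ready while the lower levels evaluate the case $z_i=0$. If they report $s$, then $y_i^s$ fires. Otherwise $a_i$ fires, which resets them and cuts their supply. Only $b_i$ is then ready. It restores the supply with $z_i=1$, and the second report fires $y_i^s$ or $y_i^{\bar s}$ accordingly. The stated ranges hold in each of these states. ■

Denote the states of this execution by $\boldsymbol x^0=\boldsymbol 0,\boldsymbol x^1,\dots,\boldsymbol x^M$. Let $u_j$ be the relay whose firing produces $\boldsymbol x^j$.

### B. The Dictionary

Let $K=2^{m+\lceil\kappa\rceil}$ and $\Lambda=K^{C_0}$, where $C_0$ is a large absolute integer. A relay on level $i$ has scale $\lambda_u=\lambda^{(i)}=\Lambda^{i+1}$.

Each relay receives two columns, indexed by $u+$ and $u-$. For a weight vector $\boldsymbol w$, define

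$$o_u=\frac{3(w_{u+}+w_{u-})}{4\lambda_u^2},\qquad d_u=0.46\,c_u-0.23 .$$

Counts $0,1,2$ thus give $d_u=-0.23,\ 0.23,\ 0.69$. With $N=L=2m$, define $\boldsymbol\Phi$ and $\boldsymbol t^\circ$ by requiring the affine map $\boldsymbol t^\circ-\boldsymbol\Phi\boldsymbol w$ to have the entries $\lambda_u(p_u-o_u)$ and $d_u-w_{u+}+w_{u-}$. All coefficients are rational, with $O(m(m+\kappa))$ bits.

We take $\tau=\kappa$ and $\boldsymbol t=\boldsymbol t^\circ+\boldsymbol\xi$, where $\|\boldsymbol\xi\|_\infty\le10^{-3}$. The residuals are

$$E_u=\lambda_u(p_u-o_u)+\xi_u,\qquad R_u=\tilde d_u-w_{u+}+w_{u-},\qquad\tilde d_u=d_u+\xi_u'.$$

Rescale by $g_l=\kappa\gamma_l$ and $\sigma_l=\kappa\varsigma_l$. The posterior mean minimizes

$$\sum_u(E_u^2+R_u^2)+\sum_lw_l^2/g_l .\tag{6}$$

Update (2) sets $g_l=\kappa\omega_l^2-\sigma_l$ if $\omega_l^2>\sigma_l$, and $g_l=0$ otherwise. Also $r_l=\omega_l^2/(\sigma_l+g_l)$.

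A quantity is *moderate* if its magnitude is at most $K^c$, with an absolute constant $c$ independent of $C_0$. It is *negligible* if it is a moderate multiple of $\Lambda^{-1/4}$. We write $x\approx y$ if $x-y$ is negligible, and $x\simeq y$ if $x/y\approx1$.

Only finitely many constants $c$ occur below. We may therefore fix $C_0$ so large that moderate quantities are below $\Lambda^{1/10}$ and negligible ones are below $10^{-5}$.

### C. Decoupling the Relays

Consider the minimizer of (6) for arbitrary variances; infinite ones are handled by taking limits. Let $A_{vu}=\partial p_v/\partial o_u$ and $B_{vu}=\partial d_v/\partial o_u$. These have magnitude at most one and vanish for $v=u$. Moreover, $A_{vu}=0$ unless $v$ is on a lower level than $u$. Put

$$\zeta_u=\xi_u-\frac1{\lambda_u}\sum_v(A_{vu}\lambda_vE_v+B_{vu}R_v),\qquad\tilde p_u=p_u+\frac{\zeta_u}{\lambda_u}.\tag{7}$$

Drop the index $u$, and set $\eta=9/(16\lambda^2)$ and $P=3\tilde p/4$. The two normal equations of this relay are

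$$(1+\eta+1/g_\pm)\,w_\pm-(1-\eta)\,w_\mp=P\pm\tilde d .$$

With $D=1+(1+\eta)(g_++g_-)+4\eta g_+g_-$, they give

$$w_\pm=\frac{g_\pm}{D}\left[P(1+2g_\mp)\pm\tilde d\,(1+2\eta g_\mp)\right].\tag{8}$$

Adding and subtracting these expressions yields

$$|o-\theta\tilde p|\le|\tilde d|/\lambda^2,\qquad|R|\le|\tilde d|+|\tilde p|,\tag{9}$$

where

$$\theta=\frac{\eta(g_++g_-+4g_+g_-)}{D}=1-\frac{1+g_++g_-}{D}\in[0,1].$$

Call a relay *empty* if both variances are zero, *cold* if both are at most $\lambda$, and *hot* if both are at least $\lambda^3$. With $g_{\min}=\min(g_+,g_-)$, we have $\theta\le\eta(1+4g_{\min})$, and $1-\theta\le3/(4\eta g_{\min})$ when $g_{\min}\ge1$. Hence

$$\theta\le3/\lambda\ \text{ if cold},\qquad1-\theta\le3/\lambda\ \text{ if hot}.\tag{10}$$

Both bounds persist when one variance is replaced by $\infty$, so they hold in every test model.

*Lemma 3:* For $u$ on level $i$, let $\bar p_u=\prod_{j>i}(1-\theta_{a_j}+\theta_{b_j})$. For arbitrary variances, the following hold.

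(a) $\tilde p_u\approx p_u\approx\bar p_u$ and $o_u\approx\theta_u\bar p_u$. In particular, $\tilde p_u$, $\tilde d_u$, and $R_u$ are moderate.

(b) If $1-\theta_{a_i}$ and $\theta_{b_i}$ are at most $3/\lambda^{(i)}$, then $\lambda_v\tilde p_v\approx\xi_v$ for all $v$ below level $i$.

*Proof:* (a) Put $Z=1+\max|o_u|$ and $\beta=\max|\zeta_u|/\lambda_u$. Then $|p_u|,|\tilde d_u|\le mZ$ and $|E_u|\le2mZ\lambda_u$. By (9), $|R_u|\le2mZ+\beta$. Equation (7) gives

$$\beta\le\Lambda^{-1}+m\Lambda^{-2}(4mZ+\beta),$$

so $\beta=O(Z/\Lambda)$. By (9), $o_u=\theta_up_u+O(Z/\Lambda)$. Substitution in (4), where each resulting factor lies in $[0,2]$, gives $p_u=\bar p_u+O(2^nZ/\Lambda)$. Therefore $Z\le1+2^n+O(2^nZ/\Lambda)$. Thus $Z$ is moderate, and (a) follows.

(b) Let $U$ consist of $a_i$ and all relays below level $i$, and put $\zeta_*=\max_{u\in U}|\zeta_u|$. By (9), (a), and the hypotheses,

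$$\lambda^{(i)}|p^{(i-1)}|\le\lambda^{(i)}|p^{(i)}-o_{a_i}|+\lambda^{(i)}|o_{b_i}|\le H+\zeta_*$$

for a moderate $H\ge3$. For $1\le j<i$, equations (4) and (9) give

$$|p^{(j-1)}|\le2|p^{(j)}|+2(\zeta_*+1)/\lambda^{(j)} .$$

Downward induction shows that

$$\lambda^{(j)}|p^{(j)}|\le(H+3\zeta_*)/\Lambda\qquad(j<i).\tag{11}$$

By (9) again, $|E_v|\le2\zeta_*+3$ below level $i$. For $u\in U$, equation (7) therefore bounds $|\zeta_u-\xi_u|$ by $m(2\zeta_*+3)/\Lambda$ plus a negligible term. Hence $\zeta_*\le1$ and $\zeta_u\approx\xi_u$. Together with (11), this proves (b). ■

### D. Analysis of the Pruning Condition

Let $\boldsymbol\Phi_0$ be the block-diagonal matrix for which $\boldsymbol\Phi_0\boldsymbol w$ has the entries $\lambda_uo_u$ and $w_{u+}-w_{u-}$. Then $\boldsymbol\Phi=(\boldsymbol I+\boldsymbol G)\boldsymbol\Phi_0$, and every entry of $\boldsymbol G$ has magnitude at most $1/\Lambda$. Thus $\boldsymbol\Phi$ is invertible, and the two Gram matrices agree in the semidefinite order up to factors $(1\pm2m/\Lambda)^2$. This comparison survives restricting to retained columns, adding prior precisions, and inverting.

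Consider the test of column $u\pm$, and let $g=g_{u\mp}$ be the variance of its partner. The comparison and (8) give

$$\omega=\frac{P(1+2g)\pm\tilde d\,(1+2\eta g)}{1+\eta+4\eta g},\qquad\sigma\simeq\sigma_0:=\frac{1+(1+\eta)g}{1+\eta+4\eta g}.\tag{12}$$

Here and in the next lemma, $\tilde p$ and $\tilde d$ are evaluated in the test model.

*Lemma 4:* The tests have the following properties.

(i) Always $1/2\le\sigma\le\lambda^2$, and $\kappa\omega^2$ is at most a moderate multiple of $\min(1+g,\lambda^2)^2$. The latter bound also applies to the new variance.

(ii) If $g=0$ and $\frac34|\tilde p|+|\tilde d|\le0.99$, the new variance is zero.

(iii) If $\lambda|\tilde p|\le0.1$ and $|\tilde d|\le0.7$, the new variance is zero for every $g$.

(iv) Suppose $\tilde p\approx1$, $|\tilde d|\le0.7$, and $g\ge\lambda^{1/4}$. With $h=g/(1+4\eta g)$, we have $\omega\simeq3h/2$ and $\sigma\simeq h$. The new variance is at least $\min(g^{3/2},\lambda^3)$. If the old variance is at most $\min(g,\lambda^3)$, then both $r$ and the gain exceed $\Lambda^{1/9}$.

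(v) Suppose the relay is cold, and $\tilde p\approx1$ and $c\approx2$ in both tests. Then $\max(r_+,r_-)>1.07$. Up to negligible relative error, $r_\pm$ depend only on $g_+,g_-$, and the fixed noise.

*Proof:* Parts (i) and (ii) follow from (12) and Lemma 3(a).

For (iii), expansion gives

$$\eta(1+2g)^2+(1+2\eta g)^2\le(1+\eta+4\eta g)\big(1+(1+\eta)g\big).$$

Since $P=\sqrt\eta\,\lambda\tilde p$, the Cauchy–Schwarz inequality yields $\omega^2/\sigma_0\le\lambda^2\tilde p^2+\tilde d^2\le1/2$.

For (iv), the approximations follow from (12). Put $q=\min(g,\lambda^2)$, so that $q/3.25\le h\le q$. The new variance is at least $2h^2\ge q^{3/2}$. If the old one is at most $\min(g,\lambda^3)\le q^{3/2}$, then $r\ge\sqrt q/10\ge\Lambda^{1/8}/10$. Now apply Lemma 1.

For (v), let $\chi=\frac12+\frac23(0.69+\xi')\in[0.959,0.961]$. Put $X_+=g_-+\chi$ and $X_-=g_++1-\chi$. By (12),

$$r_\pm\simeq\frac94\,\frac{X_\pm^2}{X_++X_-}.$$

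The larger right-hand side is at least $\frac98\max(X_+,X_-)>1.078$. ■

### E. The Lower Bound

*Theorem 3:* Let $\kappa\ge1$ and $0<\epsilon\le0.002$. Take the problem of Section III-B, with any $\|\boldsymbol\xi\|_\infty\le10^{-3}$, and run Algorithm 1 in exact arithmetic from $\boldsymbol\gamma=\boldsymbol 0$. Under either rule, it performs at least $M-1$ iterations. The returned model contains the columns of $y_n^1$ if the formula is true, and neither of them if it is false.

*Proof:* We first ignore the stopping rule. Say that the variances *represent* $\boldsymbol x^j$ if the relays that are on in $\boldsymbol x^j$ are hot, the ready relay (if any) is cold, and all others are empty. The start represents $\boldsymbol x^0$.

*Step 1: Waiting.* Suppose $\boldsymbol x^j$ is represented. By (10) and Lemmas 2 and 3(a), $\boldsymbol o\approx\boldsymbol x^j$ in every test model. A relay that is off and not ready satisfies

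$$\tfrac34|p_u|+|d_u|\le0.98\tag{13}$$

at $\boldsymbol x^j$. It stays empty by Lemma 4(ii). Hot relays stay hot by (iv). The representation therefore persists forever if $j=M$, and otherwise until $u=u_{j+1}$ ceases to be cold. At that moment, (i) shows that both variances of $u$ are at least $\lambda_u^{1/4}$.

*Step 2: Switching.* Let $u'=u_{j+2}$, if it exists. It is empty when switching begins. Let $V$ be the set of relays below level $i$ if $u=a_i$, and let $V=\emptyset$ otherwise. Assume for now that

$$u'\text{ and the relays of }V\text{ that are off in }\boldsymbol x^j\text{ remain cold.}\tag{14}$$

We claim that Lemma 4(iv) continues to apply to $u$, and that relays outside $V\cup\{u,u'\}$ remain hot or empty, as they were. We argue by induction over the updates, in two cases.

If $V=\emptyset$, Lemma 3(a) gives

$$\boldsymbol o\approx(1-\theta_u)\boldsymbol x^j+\theta_u\boldsymbol x^{j+1}$$

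in every test model. For $u=b_i$, this uses that all lower levels are off in both states. The conditions $p=1$, $|d|\le0.69$, and (13) are convex, and hold at both endpoints for the relays that need them. The claim follows from (ii) and (iv).

If $u=a_i$, then $u'=b_i$. Up to negligible errors, levels $i$ and above have supply one, and level $i-1$ has supply $1-\theta_u$. Exactly one relay contributing to $Y_{i-1}^{\bar s}$ is on in $\boldsymbol x^j$, and none contributing to $Y_{i-1}^s$ is on. Thus (14) gives $Y_{i-1}^s\approx0$ and, up to negligible error, $Y_{i-1}^{\bar s}\in[0,1]$. By (5), the counts of $y_i^0,y_i^1$ lie in $[0,1]$ and that of $a_i$ lies in $[1,2]$, to the same accuracy. Higher counts change negligibly. This proves the claim.

Moreover, once $a_i$ is hot, Lemma 3(a) gives $\boldsymbol o\approx\boldsymbol x^{j+1}$, whatever the variances in $V$. Lemmas 3(b) and 4(iii) then show that every update in $V$ returns zero.

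It remains to verify (14) until $u$ is hot and all relays in $V$ are empty. At that point $\boldsymbol x^{j+1}$ is represented.

*Step 3: Switching under the sweep rule.* Suppose both variances of $u$ are at least $\mu\in[\lambda_u^{1/4},\lambda_u^3]$. By (iv), they remain so, and after a complete sweep both are at least $\min(\mu^{3/2},\lambda_u^3)$. Since $(3/2)^7/4>3$, the relay is hot after the current sweep and seven more. One further sweep empties $V$.

During these nine sweeps each relay receives at most 18 updates. By (i), the variances of an initially empty relay stay moderate, so the relay stays cold. This verifies (14).

*Step 4: Switching under the greedy rule.* Until $u$ is hot, updating its smaller variance gains more than $\Lambda^{1/9}$ by (iv). By (3) and (i), an update of an empty relay gains at most $\kappa\omega^2/\sigma$, which is moderate. An update that lowers a variance $g_l$ gains at most

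$$\log(1+g_l/\sigma_l)+\psi(\kappa)=O(m\log\Lambda).$$

Both bounds are below $\Lambda^{1/9}$. Hence all empty relays stay empty and all hot relays stay hot. Since $F\ge0$, relay $u$ becomes hot after finitely many updates.

From then on, every nonzero variance of a relay $v\in V$ is at least $\lambda_v^3$. By (3) and (i), pruning it gains at least $\log\Lambda-\kappa>3\kappa$. By (12), an update of the empty relay $u'$ gains at most $3\kappa$. Thus $V$ is emptied after finitely many updates, before $u'$ is changed. This verifies (14).

*Step 5: No early stop.* For $j<M$, consider the period from the moment $u_j$ becomes hot (the start, if $j=0$) until $u=u_{j+1}$ does. While $u$ is cold, Steps 1 and 2 give $\boldsymbol o\approx\boldsymbol x^j$, so (v) applies. Afterwards, (iv) applies. Throughout the period,

$$\max(r_{u+},r_{u-})>1.07,$$

and both ratios are determined, up to negligible relative error, by the two variances of $u$. Every greedy iteration therefore gains more than $\psi(1.07)>0.002$.

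Now consider a sweep contained in the period. After its first visit to $u$, the visited column has $r\le1$. This ratio stays below $1.01$ until the second visit, so the other column then has $r>1.07$. The sweep gains more than $0.002$. A sweep containing the update that ends the period gains more than $\Lambda^{1/9}$, by (iv).

Since $F\ge0$, every period ends. The algorithm cannot stop before $u_M$ is hot, and from then on $\boldsymbol x^M$ is represented. Lemma 2 identifies the returned model.

Finally, each firing takes at least one greedy iteration. Under the sweep rule, Step 3 places at least one complete sweep between the starts of consecutive switchings. This gives the iteration count. ■

*Corollary 1:* Fix a rational $\kappa\ge1$, a tolerance $0<\epsilon\le0.002$, and either rule.

(a) For each $L=8n+4$, $n\ge1$, there is an invertible $L\times L$ problem with $O(L^2)$-bit entries on which the empty start needs at least $2^n$ iterations. The diffuse start of Theorem 1 needs $O(L^3/\epsilon)$ iterations on the same problem.

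(b) It is PSPACE-hard to decide whether the model returned from the empty start contains a given basis function.

*Proof:* For (a), take $n$ universal quantifiers and a program with one test node, both of whose edges lead to sink 1. Then $m=4n+2$. Level 0 runs $2^n$ times, so $M>2^n$. The factorization in Section III-D gives $\|\boldsymbol\Phi\|\le2$ and $\log(1+\|\boldsymbol\Phi^{-1}\boldsymbol t\|)=O(L^2)$, so $\Delta=O(L^3)$.

For (b), evaluating quantified formulas in conjunctive normal form is PSPACE-complete [19], and the construction takes polynomial time. ■

Theorem 3 also covers data drawn from (1) with the correct noise level, provided the threshold is high enough. Indeed, $\boldsymbol t^\circ$ lies in the range of $\boldsymbol\Phi$. Gaussian noise of precision $\tau=\kappa$ violates $\|\boldsymbol\xi\|_\infty\le10^{-3}$ with probability at most $2L\exp(-10^{-6}\kappa/2)$. This tends to zero when $\kappa$ is a sufficiently large multiple of $\log L$. We have not optimized the constants.

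The same problems are hard for a least-squares counterpart of the algorithm.

*Corollary 2:* Consider stepwise regression from the empty model with a fixed threshold and priority for removals. It removes a column if this raises the residual sum of squares by at most one. If no such column exists, it adds one that lowers this sum by more than one. For any choice among eligible columns, this procedure can take $2^{\Omega(L)}$ steps, and deciding whether it retains a given column is PSPACE-hard.

*Proof:* Use the problem for $\kappa=1$, with variances restricted to $\{0,\infty\}$. The change in the sum of squares is then $\omega_l^2/\sigma_l$. Suppose $\boldsymbol x^j$ is represented and the ready relay $u$ is empty. By Step 1 and (12), the only move is to add $u+$. The bound $\theta_u\le3/\lambda_u$ still holds in every test except that of $u-$, so the only next move is to add $u-$, which is eligible by (iv). By Step 2, exactly the retained columns of $V$ are then removed. Thus the procedure follows the execution of Lemma 2. ■

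## IV. Conclusion

With fixed noise precision, the worst-case iteration count of fast SBL depends sharply on the start. From a sufficiently diffuse full model, it is polynomial in the input length and the inverse tolerance. From the empty model, it can be exponential at a constant tolerance. Raising the pruning threshold, reordering the sweeps, and selecting updates greedily all leave this lower bound in place.

The examples are very ill-conditioned and necessarily have exponentially large SNR, so they do not contradict the speed observed on ordinary data. Our results do not cover re-estimation of the noise precision or schedules other than the two considered. The complexity of high-accuracy fixed points at exactly 0 dB is also not settled here.
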